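\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\alg}{\textsc{ML-PSDP}}
\newcommand{\Sample}{\textsc{Sample}}
\newcommand{\Correct}{\textsc{Correct}}
\newcommand{\Solve}{\textsc{Solve}}

\title{Close Calls Are the Price of the Horizon\\ in Active Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

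\begin{document}
\maketitle

\begin{abstract}
A simulator that can be reset to any state makes it possible to ask for a policy that is near-optimal from every state. For horizon one, this task is offline contextual optimization. For horizon $H$ it can be exponentially harder, which is why existing analyses add conditions such as Bellman completeness. We show that the difference is governed by the number of \emph{close calls}, states with two or more nearly optimal actions, along near-optimal trajectories. Take any one-step algorithms that would find near-best actions of $Q_1^*,\dots,Q_H^*$ from $n$ noisy evaluations in total. For every $\beta\in(0,1]$, our reduction \alg{} uses them as black boxes and finds a uniformly near-optimal policy with $\tilde O(H^3(\Lambda n)^{1+\beta})$ simulator queries, where $\Lambda$ is an exponential moment of the number of close calls. With $A$ actions and at most $K$ close calls, $\Lambda=O(\beta^{-2}A\log A)^K$, and we prove that a factor $A^K$ is unavoidable. Under a margin condition with any exponent, $\tilde O(H^3n)$ queries suffice. The reduction applies to every function class and needs no completeness, coverage or minimum gap. It gives guarantees when only $Q^*$ lies in a reproducing kernel Hilbert space, and when only the switching surface of the optimal policy is regular.
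\end{abstract}

\section{Introduction}

Control policies are often trained on an expensive simulator and then deployed in states that nobody anticipated. \citet{li2023} formalize this as \emph{uniform} policy identification: the learner chooses where to query a generative model and must return a policy that is near-optimal from every initial state. They argue that the learner need not know the optimal action values $Q^*$ everywhere, only the best action in each state. For horizon one, their problem is the offline contextual optimization problem of \citet{char2019}.

Their guarantees for the two problems rest on very different hypotheses. For one step, the objective only has to lie in a reproducing kernel Hilbert space (RKHS). For $H$ steps, the Bellman backup of \emph{every} bounded function has to lie in an RKHS ball. With a continuous kernel, this excludes deterministic dynamics as simple as $s'=s$ on an interval. Some extra hypothesis is needed, since a linear $Q^*$ is compatible with exponential query complexity \citep{weisz2021,weisz2022}. A minimum gap between optimal and suboptimal actions is one alternative \citep{du2020}, but it fails whenever continuous action values cross.

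We ask how much harder the $H$-step problem is than its one-step parts. Suppose that we could find the best actions of each $Q_h^*$ if we were given noisy evaluations of it. What does it cost to work with a simulator instead? Our answer depends on how often a near-optimal trajectory meets a state in which the best action is a close call. Such states may be plentiful and their gaps arbitrarily small. Only their number along a trajectory matters.

\paragraph{Contributions}
We give a black-box reduction from uniform policy identification to offline contextual optimization (Theorem~\ref{thm:main}). It holds instance by instance and is nearly linear in the cost of the one-step algorithms, which may be adaptive and need not estimate any values. Its overhead is polynomial in $H$ and exponential in the number of close calls. We prove a lower bound whose exponential base matches up to a logarithmic factor in the number of actions (Theorem~\ref{thm:lower}). In particular, with $A$ actions and $K$ close calls per trajectory, polynomial one-step complexity implies polynomial $H$-step complexity for all function classes if and only if $A^K$ is polynomial. We also bound the overhead under a margin condition, and for randomly perturbed problems with arbitrary dynamics (Corollary~\ref{cor:cases}). Section~\ref{sec:app} applies the reduction to kernels and to switching surfaces.

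\section{Problem Statement}\label{sec:problem}

We work with an episodic MDP of horizon $H$ on an arbitrary measurable state space $\cS$. Each state has a known nonempty action set $\cA(s)\subseteq[A]$, where $A\ge2$, and $\cX=\{(s,a):a\in\cA(s)\}$. All functions and decision rules are measurable. A \emph{query} to the simulator consists of a step $h\in[H]$ and a pair $x\in\cX$. It returns a fresh sample $(R,s')$, where $R\in[0,1]$ has mean $r_h(x)$ and $s'\sim\PP_h(\cdot|x)$. The value functions of a policy $\pi$ are $V_h^\pi$ and $Q_h^\pi$. The optimal ones satisfy $V^*_{H+1}=0$ and
\[
Q_h^*(x)=r_h(x)+\E_{s'\sim\PP_h(\cdot|x)}V_{h+1}^*(s'),\qquad V_h^*(s)=\max_{a\in\cA(s)}Q_h^*(s,a).
\]
A policy $\hat\pi$ is \emph{uniformly $\epsilon$-optimal} if $\|V_h^*-V_h^{\hat\pi}\|_{\ell^\infty(\cS)}\le\epsilon$ for every $h$. We want to find one with few queries. The returned policy may not use the simulator.

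For $\Delta\ge0$, let $\cA_h^\Delta(s)=\{a\in\cA(s):Q_h^*(s,a)\ge V_h^*(s)-\Delta\}$. A rule $\pi_h$ is \emph{$\Delta$-greedy} if $\pi_h(s)\in\cA_h^\Delta(s)$ for all $s$, and a policy is $\Delta$-greedy if all its rules are. Backward induction gives
\begin{equation}\label{eq:greedy}
\pi_h,\dots,\pi_H\text{ are $\eta$-greedy}\quad\Longrightarrow\quad 0\le V_h^*-V_h^\pi\le(H-h+1)\eta .
\end{equation}

\paragraph{The one-step problem}
An \emph{evaluation oracle} for $f:\cX\to\R$ answers each request $x$ with an independent draw from a distribution that depends only on $x$, has mean $f(x)$ and has variance at most one. An algorithm is an \emph{$(\eta,\delta)$-solver for $f$} if, for every evaluation oracle for $f$, it returns with probability at least $1-\delta$ a rule $\pi$ such that
\[
f(s,\pi(s))\ge\max_{a\in\cA(s)}f(s,a)-\eta\qquad\text{for all }s\in\cS .
\]
It has \emph{budget} $n\ge1$ and \emph{design set} $\cD\subseteq\cX$ if it always makes at most $n$ requests, all in $\cD$. A solver may be adaptive and randomized, and $\cD=\cX$ is allowed. Nothing is required of its output on functions other than $f$.

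\paragraph{Close calls}
Fix $\Delta\in(0,1]$. A state $s$ is a \emph{close call} at step $h$ if $|\cA_h^\Delta(s)|\ge2$. Exact ties count as close calls. Let $\chi_h(s)$ be the indicator of this property, and for $z\ge1$ define
\begin{equation}\label{eq:Lambda}
\Lambda_h(x;z)=\sup_{\pi\ \Delta\text{-greedy}}\E_\pi\Big[z^{\sum_{j=h+1}^H\chi_j(s_j)}\,\Big|\,(s_h,a_h)=x\Big]\in[1,z^{H-h}].
\end{equation}
This is the generating function of the number of close calls that near-optimal behavior meets after $x$.

\section{\alg{} Algorithm}\label{sec:alg}

Like policy search by dynamic programming \citep[PSDP;][]{bagnell2003}, our algorithm fixes $\hat\pi_H,\dots,\hat\pi_1$ in this order. PSDP would answer the requests of the step-$h$ solver with rollouts of the later rules. These have mean $Q_h^{\hat\pi}$, a function on which the solver has no guarantee. Even a solver that tolerates some bias may magnify it when it generalizes to other states, and this can happen again at every step. We therefore reduce the bias until the solver cannot notice it.

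The performance difference identity \citep{kakade2002} expresses the bias as
\[
Q_h^*(x)-Q_h^{\hat\pi}(x)=\E_{\hat\pi}\Big[\sum_{j>h}g_j(s_j)\,\Big|\,(s_h,a_h)=x\Big],\qquad g_j(s)=V_j^*(s)-Q_j^*(s,\hat\pi_j(s)).
\]
We add an estimate of $g_j(s_j)$ at each step of a rollout. Three observations make this affordable.

First, $g_j$ is \emph{uniformly} small, because the solvers have uniform guarantees. We can estimate it with a small probability and reweight the result without a large increase in variance. Second, on those rare occasions we can afford many plain rollouts, which reveal the actions that are still in contention. Unless the state is a close call, a single action remains and $g_j=0$. Third, at a close call we can estimate $g_j$ recursively through a telescoping sum over precision levels, of which we sample one term. This last step uses randomized multilevel Monte Carlo \citep{giles2008,rhee2015}. As in multilevel Picard iteration \citep{e2019}, recursive calls run only at the precision of the sampled term.

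Let $n_h$ be the budget of the solver $\Solve_h$, and let $n=\sum_hn_h$. The remaining inputs are $\Delta$, a number $\Lambda\ge1$, a slack $\beta\in(0,1]$ and a failure probability $\delta\in(0,1)$. We set
\begin{equation}\label{eq:z}
\kappa=2\lceil\log_2A\rceil+1,\qquad z_1=\frac{81^2}{\beta},\qquad z_2=\frac{7\kappa A}{\beta},\qquad z=z_1z_2=O\Big(\frac{A\log A}{\beta^2}\Big),
\end{equation}
and
\begin{equation}\label{eq:params}
\begin{gathered}
\tau=2^{\beta/4},\qquad \theta=\frac{\ln z_1}{\ln z},\qquad L=\lceil2\log_2(\Lambda n)\rceil,\qquad \xi=\frac1{2^Lz^HH^2},\\
m_0=\Big\lceil\frac{32H^2}{\Delta^2}\ln\frac{2A}{\xi}\Big\rceil,\qquad m=AHm_0,\qquad J=\lceil8H^2\tau^L\Lambda^\theta\rceil,\qquad F=40H^3\Lambda(\Lambda n)^\beta .
\end{gathered}
\end{equation}
The constants are not optimized. In Algorithm~\ref{alg:main}, every call uses fresh randomness. The recursion terminates because $\Sample_h$ only calls routines of step $h+1$.

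\begin{algorithm}[t]
\caption{\alg{} (Multilevel Policy Search by Dynamic Programming)}\label{alg:main}
\begin{algorithmic}[1]
\For{$h=H,\dots,1$}
  \State Run $\Solve_h$, answering each request $x$ by the average of $J$ calls $\Sample_h(x,L)$
  \State If the run is about to exceed $2Fn_h$ queries, abandon it and start a new one
  \State Let $\hat\pi_h$ be the first output, or an arbitrary rule after $\lceil\log_2(2H/\delta)\rceil$ abandoned runs
\EndFor
\State Output $\hat\pi=(\hat\pi_h)_{h\in[H]}$
\Statex
\Statex \textbf{Routine} $\Sample_h(x,\ell)$
\State Query $(h,x)$ and observe $(R,s')$. If $h=H$, \Return $R$
\State \Return $R+\Sample_{h+1}\big((s',\hat\pi_{h+1}(s')),\ell\big)+\Correct_{h+1}(s',\ell)$
\Statex
\Statex \textbf{Routine} $\Correct_h(s,\ell)$
\State Pick $i\in\{0,\dots,\ell\}$ with probability $p_i=2^{-i-1}/m$. With the remaining probability, \Return $0$
\State For $a\in\cA(s)$, let $q(a)$ be the average return of $m_0$ rollouts of $\hat\pi$ from $(s,a)$ at step $h$\label{line:screen}
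\State $U\gets\{\hat\pi_h(s)\}\cup\{a:q(a)\ge\max_{a'}q(a')-\Delta/2\}$. If $|U|=1$, \Return $0$
\For{$j\in\{i-1,i\}$ with $j\ge0$}
  \State For $a\in U$, let $q_j(a)$ be the median of $\kappa$ averages, each of $2^jm$ calls $\Sample_h((s,a),j)$
  \State $G_j\gets\max_{a\in U}q_j(a)-q_j(\hat\pi_h(s))$
\EndFor
\State \Return $(G_i-G_{i-1})/p_i$, where $G_{-1}=0$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

Our assumption on the MDP concerns only the trajectories that start at points the solvers may request. Let $\cD_h$ be the design set of $\Solve_h$.

\begin{assumption}\label{asm}
With $z$ as in \eqref{eq:z}, the input $\Lambda$ satisfies $\Lambda_h(x;z)\le\Lambda\le z^H$ for all $h\in[H]$ and $x\in\cD_h$.
\end{assumption}

Every MDP satisfies Assumption~\ref{asm} with $\Lambda=z^H$. Our main technical tool says that the bias of $\Sample$ falls quickly with the level $\ell$, while its second moment and cost grow slowly.

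\begin{lemma}\label{lem:sample}
Suppose that $\hat\pi_{h+1},\dots,\hat\pi_H$ are $\eta$-greedy, with $\eta\le m^{-1/2}$. For every $x\in\cX$ and $0\le\ell\le L$, the output $Y$ of $\Sample_h(x,\ell)$ and the number $N$ of queries it makes satisfy
\begin{align}
\E Y^2+2^\ell m\big(\E Y-Q_h^*(x)\big)^2&\le4(H-h+1)^2\,\tau^\ell\,\Lambda_h(x;z_1),\label{eq:moment}\\
\E N&\le3(H-h+1)\,\tau^\ell\,\Lambda_h(x;z_2).\label{eq:cost}
\end{align}
\end{lemma}

The lemma is proved in Appendix~\ref{app:sample}. It leads to our main theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, $\delta\in(0,1)$ and $\beta\in(0,1]$. For each $h$, let $\Solve_h$ be an $(\eta,\frac{\delta}{8H})$-solver for $Q_h^*$, and let $n$ be the sum of the budgets. Suppose that Assumption~\ref{asm} holds and that
\begin{equation}\label{eq:eta}
\eta\le\min\Big\{\frac\epsilon H,\ \frac{\Delta}{15H^2\sqrt{A\ln(zn)}}\Big\}.
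\end{equation}
Then Algorithm~\ref{alg:main} makes at most
\[
80\,H^3(\Lambda n)^{1+\beta}\lceil\log_2(2H/\delta)\rceil
\]
queries, and its output is uniformly $\epsilon$-optimal with probability at least $1-\delta$.
\end{theorem}

The factor $H^3$ would also appear if we could roll out the optimal policy itself: a rollout takes up to $H$ queries, and its return can have variance of order $H^2$. The reduction is computationally efficient as well. Beyond running the solvers and evaluating their rules, it only draws random levels and forms averages, medians and maxima.

The next result bounds $\Lambda$ in three situations. Its proof is in Appendix~\ref{app:cases}.

\begin{corollary}\label{cor:cases}
Theorem~\ref{thm:main} applies with the following values of $\Lambda$.
\begin{enumerate}
\item[(a)] \emph{Few close calls.} If $\Delta$-greedy trajectories from the design sets almost surely meet at most $K\le H$ close calls, then $\Lambda=z^K$.
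\item[(b)] \emph{Rare close calls.} If every transition lands on a close call with probability at most $1/(zH)$, then $\Lambda=e$. For $\beta=1/\ln(en)$, the number of queries is then at most $600H^3n\lceil\log_2(2H/\delta)\rceil$.
\item[(c)] \emph{Random problems.} Fix arbitrary transitions, and let the rewards be drawn at random so that $Q_1^*,\dots,Q_H^*$ are independent. Suppose that each fixed state is a close call at each fixed step with probability at most $1/(z^{1/\beta}AH)$, and that the design sets are fixed with $\sum_h|\cD_h|\le n$. Then $\Lambda=\min\{z^H,(en/\delta)^\beta\}$ is valid with probability at least $1-\delta$ over the MDP.
\end{enumerate}
\end{corollary}

Part~(a) allows deterministic systems whose trajectories pass arbitrarily near the switching surfaces of the optimal policy, a bounded number of times.

Part~(b) is a condition at the single scale $\Delta$. It follows from the \emph{margin condition} that, for some $\alpha>0$ and $\sigma\in(0,1]$,
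\begin{equation}\label{eq:margin}
\PP_h\big(\{s':|\cA_{h+1}^t(s')|\ge2\}\,\big|\,x\big)\le(t/\sigma)^\alpha\qquad\text{for all }t>0,\ h<H,\ x\in\cX,
\end{equation}
by taking $\Delta=\sigma(zH)^{-1/\alpha}$. Condition \eqref{eq:eta} then allows $\eta=\epsilon/H$ whenever
\begin{equation}\label{eq:eps}
\epsilon\le\frac{\sigma(zH)^{-1/\alpha}}{15H\sqrt{A\ln(zn)}} .
\end{equation}
For fixed $\alpha$ and $\beta=1/\ln(en)$, this threshold is inverse polynomial in $A$, $H$, $1/\sigma$ and $\ln n$.

Part~(c) needs no randomness in the dynamics. For example, take any MDP with rewards in $[\sigma,1-\sigma]$ and add an independent uniform offset from $[0,\sigma]$ to each function $Q_h^*(\cdot,a)$. Shifting the rewards by at most $\sigma$ restores the Bellman equation. A fixed state is then a close call with probability at most $A^2\Delta/\sigma$.

We now show that the dependence on close calls is necessary. The proof is in Appendix~\ref{app:lower}.

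\begin{theorem}\label{thm:lower}
Let $A\ge2$, $K\ge1$ and $\epsilon\in(0,1/16]$. Put $b=\lceil K\log_2A\rceil$ and $H=K(b+1)$. There is a finite family of MDPs of horizon $H$, with common deterministic transitions, that has the following properties.
\begin{enumerate}
\item[(i)] For every $\Delta$, every trajectory meets at most $K$ close calls.
\item[(ii)] For all $h\in[H]$ and $\eta,\delta\in(0,1)$, a single algorithm with budget $O(b\,\eta^{-2}\ln(2b/\delta))$ is an $(\eta,\delta)$-solver for $Q_h^*$ in every member.
\item[(iii)] Any algorithm that, in every member, returns with probability at least $3/4$ a policy that is $\epsilon$-optimal from one specified initial state needs a budget of at least $A^K/(512\epsilon^2)$ queries.
\end{enumerate}
\end{theorem}

The overhead with $K$ close calls is therefore at least $A^K/\mathrm{poly}(H)$ in general. By Corollary~\ref{cor:cases}(a), it is at most $O(\beta^{-2}A\log A)^{(1+\beta)K}\cdot\tilde O(H^3n^\beta)$. For $\beta=1$ the exponential factor is $A^{O(K)}$, which gives the dichotomy stated in the introduction.

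The hard family is not a low-dimensional linear class. For linear $Q^*$, \citet[Theorem~1]{weisz2022} prove a lower bound of $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ with polynomially many actions. Since $K\le H$, a polynomial dependence on $K$ is impossible there too.

\section{Application to Kernels and Switching Surfaces}\label{sec:app}

To apply Theorem~\ref{thm:main}, it remains to supply a solver. We give two, with proofs in Appendix~\ref{app:solvers}. Both can be combined with any part of Corollary~\ref{cor:cases} whose conditions on the design sets they meet.

\paragraph{Kernels}
Let $k$ be a continuous kernel on a compact set $\cX$ with $k(x,x)\le1$, and let $\cH$ be its RKHS. Its maximum information gain \citep{srinivas2010} is
\[
\Gamma_k(T,\lambda)=\sup_{x_1,\dots,x_T}\tfrac12\ln\det\big(I+\lambda^{-1}[k(x_i,x_j)]_{i,j}\big).
\]
Let $\cN(u)$ be the covering number of $\cX$ at radius $u$ in the pseudometric $\|k(x,\cdot)-k(x',\cdot)\|_\cH$. The following solver combines maximum variance sampling \citep{vakili2021simple} with the median trick.

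\begin{lemma}\label{lem:kernel}
Let $\eta,\delta\in(0,1)$, let $T\ge1$ be an integer with $T\ge576\,\Gamma_k(T,B^{-2})/\eta^2$, and let $\cN=\cN(\eta/(12B\sqrt T))$. There is an algorithm with a fixed design set of at most $T$ points and budget $T\lceil8\ln(\cN/\delta)\rceil$ that is an $(\eta,\delta)$-solver for every $f$ with $\|f\|_\cH\le B$.
\end{lemma}

Inserting this budget into Corollary~\ref{cor:cases}(b) gives the following.

\begin{corollary}\label{cor:kernel}
Suppose that $\|Q_h^*\|_\cH\le B$ for all $h$ and that \eqref{eq:margin} holds. Let $T$ be the least integer allowed in Lemma~\ref{lem:kernel} for $\eta=\epsilon/H$, and let $\cN$ be as defined there. If $\epsilon$ satisfies \eqref{eq:eps} with $n=HT\lceil8\ln(8H\cN/\delta)\rceil$ and $\beta=1/\ln(en)$, then \alg{} finds a uniformly $\epsilon$-optimal policy with probability at least $1-\delta$, using
\[
O\Big(\Big(H^4+\frac{H^6\,\Gamma_k(T,B^{-2})}{\epsilon^2}\Big)\ln\frac{2H\cN}{\delta}\,\ln\frac{2H}\delta\Big)\quad\text{queries.}
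\]
\end{corollary}

For $d$-dimensional linear features the bound is $\tilde O(d^2H^6/\epsilon^2)$. For Mat\'ern-$\nu$ kernels in dimension $d$, the estimate $\Gamma_k=\tilde O(T^{d/(2\nu+d)})$ of \citet{vakili2021gain} gives the rate $\tilde O(\epsilon^{-2-d/\nu})$. This is the rate for optimizing a single function in the same space \citep{scarlett2017}. The bound of \citet{li2023} is at least of order $H^7\Gamma_k^2/\epsilon^2$, with $\Gamma_k$ evaluated at their sample size and regularizer. The hypotheses are incomparable. They constrain the backup of every bounded function, whereas we constrain $Q^*$ and need finitely many actions and rare close calls.

\paragraph{Switching surfaces}
A solver only has to return actions, so the value functions need not be learnable at all. Let $\cS=[0,1]^{d-1}\times[0,1]$ with $d\ge2$, write $s=(y,t)$, and let there be two actions. Suppose that
\begin{equation}\label{eq:switch}
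Q_h^*(s,2)-Q_h^*(s,1)=w_h(s)\,\big(t-\gamma_h(y)\big),
\end{equation}
where $\gamma_h$ takes values in $[0,1]$ and $w_h$ is any function with values in a known interval $[1/W,W]$. The functions $Q_h^*$ may be discontinuous everywhere. Noisy bisection, as used in active learning by \citet{castro2008}, gives a solver.

\begin{lemma}\label{lem:switch}
Under \eqref{eq:switch}, there is an $(\eta,\delta)$-solver for $Q_h^*$ with budget $\tilde O(d^3W^4/\eta^2)$ if $\gamma_h$ is affine. If $\gamma_h$ lies in a known H\"older ball of order $\nu$, there is one with budget $\tilde O(\eta^{-2-(d-1)/\nu})$, where the constant depends on $d$, $W$ and the ball.
\end{lemma}

Under \eqref{eq:margin} and \eqref{eq:eps}, a uniformly $\epsilon$-optimal policy therefore costs $\tilde O(d^3W^4H^6/\epsilon^2)$ queries in the affine case. In the H\"older case it costs $\tilde O(H^4(H/\epsilon)^{2+(d-1)/\nu})$ queries. The exponent is set by the dimension and smoothness of the surface on which the best action changes.

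\section{Related Work}

Kernel methods for reinforcement learning are usually analyzed under closure of the RKHS under Bellman backups, or under smoothness of the transition density \citep{yang2020,li2023}. In this setting, \citet{kayal2025} obtain the optimal dependence on $\epsilon$ with a generative model, and \citet{hu2026} determine the minimax regret for Sobolev kernels. Reductions to classification \citep{bagnell2003,lazaric2010} avoid such conditions on the dynamics. Their guarantees depend instead on how well the policy class performs against the action values of the \emph{learned} policies.

When only $Q^*$ is realizable, exponential lower bounds hold \citep{weisz2021,weisz2022}. Our Theorem~\ref{thm:lower} borrows their idea of shrinking the signal geometrically over time. Polynomial guarantees are known for noiseless deterministic systems \citep{wen2013}, for deterministic transitions with linear features and a constant number of actions \citep{weisz2022}, for features in the convex hull of a small core set \citep{shariff2020}, and under coverability \citep{mhammedi2024}.

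The closest result is that of \citet[Appendix~C]{du2020}. Under a minimum gap, they identify the later rules exactly, so that plain rollouts are unbiased for $Q^*$. When optimal actions are unique, this is the case $K=0$ of our setting. A gap does not suffice without a simulator \citep{wang2021}. Margin conditions similar to \eqref{eq:margin} have been used to turn an accurate estimate of $Q^*$ into a faster rate for its greedy policy \citep{farahmand2011,hu2021}. We use them to produce evaluations of $Q^*$ in the first place.

Planning from a single state without function approximation takes exponentially many queries in the horizon \citep{kearns2002}. Refined bounds depend on the size of a tree of near-optimal nodes \citep{grill2016}, and $\Lambda$ is a quantity of this kind. The effective horizon of \citet{laidlaw2023} also replaces $H$ in the exponent, by measuring the quality of random rollouts. Multilevel estimators have been developed for Bellman equations \citep{beck2025}, optimal stopping \citep{belomestny2015,zhou2023} and nested expectations \citep{syed2023}. The multilevel telescoping in $\Correct$ comes from this literature. Our addition is to center it at a uniformly near-optimal policy and screen the actions, so that the recursion branches only at close calls, and to make the result usable by an arbitrary solver.

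\section{Conclusion}

We reduced uniform policy identification with a generative model to its one-step case, for any function class. The overhead is polynomial in the horizon and exponential in the number of close calls, and the base of the exponential is optimal up to a logarithmic factor. The method needs finite action sets and known values of $\Delta$ and $\Lambda$. It also counts exact ties as close calls, unless the duplicate actions are removed from $\cA(s)$ in advance. We leave open whether these restrictions can be lifted, and what the exact dependence on $K$ is for linear classes.

\appendix
\section{Appendix}

\subsection{Auxiliary Results}

Dynamic programming applied to \eqref{eq:Lambda} gives, for every $y\ge1$, $\Lambda_H(x;y)=1$ and
\begin{equation}\label{eq:dp}
\Lambda_{h-1}(x;y)=\E_{s\sim\PP_{h-1}(\cdot|x)}\lambda_h(s;y),\qquad \lambda_h(s;y)=y^{\chi_h(s)}\max_{a\in\cA_h^\Delta(s)}\Lambda_h((s,a);y)\ge1 .
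\end{equation}
Jensen's inequality in \eqref{eq:Lambda} gives
\begin{equation}\label{eq:jensen}
\Lambda_h(x;y^u)\le\Lambda_h(x;y)^u\qquad\text{for }u\in[0,1].
\end{equation}
Since $1-2^{-u}\ge u/2$ on $[0,1]$, we have $1-1/\tau\ge\beta/8$, and so
\begin{equation}\label{eq:geom}
\textstyle\sum_{i=0}^\ell\tau^i\le8\tau^\ell/\beta .
\end{equation}

For a random variable $Y$ and a target $y\in\R$, define
\[
\cE_\ell(Y,y)=\big(\E Y^2+2^\ell m(\E Y-y)^2\big)^{1/2}.
\]
We write $\cE_\ell(Y,y\mid\omega)$ for the same quantity under the conditional law given a random element $\omega$.

\begin{lemma}\label{lem:norm}
The following hold.
\begin{enumerate}
\item $\cE_\ell(Y+Y',y+y')\le\cE_\ell(Y,y)+\cE_\ell(Y',y')$, whether or not $Y$ and $Y'$ are independent.
\item $\cE_\ell(Y,\E\,y(\omega))^2\le\E\,\cE_\ell(Y,y(\omega)\mid\omega)^2$ for every bounded function $y(\cdot)$.
\item The average $\bar Y$ of $2^\ell m$ independent copies of $Y$ satisfies $\E(\bar Y-y)^2\le\cE_\ell(Y,y)^2/(2^\ell m)$.
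\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is the triangle inequality for the vectors $(Y,\sqrt{2^\ell m}\,(\E Y-y))$ in $L^2\oplus\R$. Part 2 is the tower property for the first term and Jensen's inequality for the second. Part 3 is the bias--variance decomposition.
\end{proof}

\begin{lemma}\label{lem:median}
For each of at most $A$ indices $a$, let $q(a)$ be the median of $\kappa$ independent estimates of $\mu_a$, each with mean squared error at most $v>0$. Then $\E\max_a(q(a)-\mu_a)^2\le16v$.
\end{lemma}
\begin{proof}
Write $\kappa=2j-1$, so that $j\ge2$ and $2^j\ge A$. If $(q(a)-\mu_a)^2>tv$, then at least $j$ of the estimates have squared error above $tv$. By Markov's inequality and independence, this has probability at most $\binom\kappa jt^{-j}\le(4/t)^j$. A union bound over $a$ gives $(8/t)^j$, which is at most $64/t^2$ for $t\ge8$. Hence the expectation is at most $v(8+\int_8^\infty64t^{-2}\,dt)=16v$.
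\end{proof}

\begin{lemma}\label{lem:screen}
Suppose that $\hat\pi_h,\dots,\hat\pi_H$ are $\eta$-greedy, with $\eta\le m^{-1/2}$. Line~\ref{line:screen} of Algorithm~\ref{alg:main} makes at most $m$ queries. With probability at least $1-\xi$, the set $U$ contains an optimal action and $U\subseteq\cA_h^\Delta(s)$.
\end{lemma}
\begin{proof}
There are at most $Am_0$ rollouts, each of length at most $H$. Since $m\ge64H^2/\Delta^2$, we have $H\eta\le\Delta/8$, and \eqref{eq:greedy} gives $|Q_h^{\hat\pi}-Q_h^*|\le\Delta/8$. Returns lie in $[0,H]$. By Hoeffding's inequality, $|q(a)-Q_h^{\hat\pi}(s,a)|\le\Delta/8$ holds for all $a$, except with probability $2A\exp(-m_0\Delta^2/(32H^2))\le\xi$.

On this event, $|q(a)-Q_h^*(s,a)|\le\Delta/4$ for all $a$. So every optimal action passes the test that defines $U$, and every action that passes lies in $\cA_h^\Delta(s)$. Finally, $\hat\pi_h(s)\in\cA_h^\Delta(s)$ because $\eta\le\Delta$.
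\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

We use backward induction on $h$, for all $x$ and all $\ell\le L$ at once. At $h=H$ the routine makes one query and returns an unbiased sample in $[0,1]$, so both claims hold.

Assume that they hold at step $h\ge2$, and that $\hat\pi_h$ is also $\eta$-greedy. Put $c=2(H-h+1)$ and $c'=3(H-h+1)$. Fix a state $s$ and a level $\ell\le L$, and let $C$ be the output of $\Correct_h(s,\ell)$. The set $U$ does not depend on the sampled index $i$, so for the analysis we may draw $U$ first. Define
\[
g=V_h^*(s)-Q_h^*(s,\hat\pi_h(s)),\qquad g_U=\max_{a\in U}Q_h^*(s,a)-Q_h^*(s,\hat\pi_h(s)).
\]
Since $\hat\pi_h(s)\in U$, we always have $0\le g_U\le g\le\eta$.

\paragraph{The correction for a fixed set.}
Condition on $U$. If $|U|=1$, then $C=g_U=0$. Otherwise, let $M=c^2\max_{a\in U}\Lambda_h((s,a);z_1)\ge1$. By the induction hypothesis and Lemma~\ref{lem:norm}(3), each average that enters $q_j(a)$ estimates $Q_h^*(s,a)$ with mean squared error at most $M\tau^j/(2^jm)$. Also, $|G_j-g_U|\le2\max_{a\in U}|q_j(a)-Q_h^*(s,a)|$. Lemma~\ref{lem:median} therefore gives
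\begin{equation}\label{eq:Gj}
\E\big[(G_j-g_U)^2\mid U\big]\le\frac{64M\tau^j}{2^jm}\qquad\text{for }0\le j\le\ell .
\end{equation}
This bound also holds for $j=-1$, because $g_U^2\le\eta^2\le1/m$. It follows that
\[
\E\big[(G_i-G_{i-1})^2\mid U\big]\le\frac{(2\cdot64+2\cdot128)M\tau^i}{2^im}=\frac{384M\tau^i}{2^im}.
\]
Using $p_i=2^{-i-1}/m$ and \eqref{eq:geom}, we obtain
\[
\E[C^2\mid U]=\sum_{i=0}^\ell\frac{\E[(G_i-G_{i-1})^2\mid U]}{p_i}\le768M\sum_{i=0}^\ell\tau^i\le\frac{6144M\tau^\ell}{\beta}.
\]
The mean telescopes to $\E[C\mid U]=\E[G_\ell\mid U]$. By \eqref{eq:Gj}, $2^\ell m(\E[C\mid U]-g_U)^2\le64M\tau^\ell$. Adding the two bounds gives
\begin{equation}\label{eq:CU}
\cE_\ell(C,g_U\mid U)^2\le80^2M\tau^\ell/\beta .
\end{equation}

\paragraph{Averaging over the set.}
Let $\Lambda^\Delta=\max_{a\in\cA_h^\Delta(s)}\Lambda_h((s,a);z_1)$. On the event of Lemma~\ref{lem:screen}, we have $g_U=g$ and $M\le c^2\Lambda^\Delta$. Moreover, on this event $|U|\ge2$ is possible only if $\chi_h(s)=1$. Off this event we use $M\le4H^2z_1^{H-1}$. Note also that $|g-\E g_U|\le\xi\eta\le\xi m^{-1/2}$. Parts 1 and 2 of Lemma~\ref{lem:norm}, together with \eqref{eq:CU}, give
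\[
\cE_\ell(C,g)\le\frac{80\,\tau^{\ell/2}}{\sqrt\beta}\Big(\chi_h(s)\,c\sqrt{\Lambda^\Delta}+2H\sqrt{\xi z_1^{H-1}}\Big)+2^{\ell/2}\xi .
\]
By the choice of $\xi$, and since $z_2\ge42$,
\[
160H\sqrt{\xi z_1^{H-1}/\beta}\le\frac{160}{\sqrt{\beta z_1z_2}}\le\frac{160}{81\sqrt{42}}\le\frac12,\qquad 2^{\ell/2}\xi\le\frac12 .
\]
Therefore
\begin{equation}\label{eq:C}
\cE_\ell(C,g)\le\tau^{\ell/2}\Big(\frac{80}{\sqrt\beta}\,\chi_h(s)\,c\sqrt{\Lambda^\Delta}+1\Big).
\end{equation}

\paragraph{The moment bound.}
Let $Z$ be the sum of $C$ and the output of $\Sample_h((s,\hat\pi_h(s)),\ell)$. We have $V_h^*(s)=Q_h^*(s,\hat\pi_h(s))+g$, $\hat\pi_h(s)\in\cA_h^\Delta(s)$ and $1+80/\sqrt\beta\le\sqrt{z_1}$. The induction hypothesis and \eqref{eq:C} give
\[
\cE_\ell(Z,V_h^*(s))\le\tau^{\ell/2}\Big(c\Big(1+\frac{80}{\sqrt\beta}\chi_h(s)\Big)\sqrt{\Lambda^\Delta}+1\Big)\le\tau^{\ell/2}(c+1)\sqrt{\lambda_h(s;z_1)}.
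\]
The output of $\Sample_{h-1}(x,\ell)$ is $Y=R+Z$ with $s\sim\PP_{h-1}(\cdot|x)$, and $\cE_\ell(R,r_{h-1}(x))\le1$. Lemma~\ref{lem:norm}, the Bellman equation and \eqref{eq:dp} yield
\[
\cE_\ell(Y,Q_{h-1}^*(x))\le1+\tau^{\ell/2}(c+1)\sqrt{\Lambda_{h-1}(x;z_1)}\le\tau^{\ell/2}(c+2)\sqrt{\Lambda_{h-1}(x;z_1)}.
\]
This is \eqref{eq:moment} at step $h-1$.

\paragraph{The cost bound.}
The routine $\Correct_h(s,\ell)$ reaches line~\ref{line:screen} with probability at most $1/m$, so that line costs at most one query in expectation. Given $U$ with $|U|\ge2$, let $M'=c'\max_{a\in U}\Lambda_h((s,a);z_2)$. If index $i$ is sampled, the routine makes at most $\frac32\kappa A2^im$ calls to $\Sample_h$, each of expected cost at most $M'\tau^i$. By \eqref{eq:geom}, these calls have expected total cost at most
\[
\sum_{i=0}^\ell p_i\cdot\tfrac32\kappa A2^im\cdot M'\tau^i\le\frac{6\kappa A}{\beta}M'\tau^\ell .
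\]
The failure event of Lemma~\ref{lem:screen} contributes at most $\xi\cdot z_2\cdot3Hz_2^{H-1}\tau^\ell\le\tau^\ell$. Outside it, $U\subseteq\cA_h^\Delta(s)$, and the calls occur only if $\chi_h(s)=1$.

Since $1+6\kappa A/\beta\le z_2$, producing $Z$ takes at most $\tau^\ell(c'\lambda_h(s;z_2)+2)$ queries in expectation. We add the query at step $h-1$ and average over $s$. By \eqref{eq:dp}, this gives $\E N\le\tau^\ell(c'+3)\Lambda_{h-1}(x;z_2)$, which is \eqref{eq:cost} at step $h-1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The algorithm makes at most $2Fn\lceil\log_2(2H/\delta)\rceil$ queries by construction, which is the stated bound.

Since $\Lambda\le z^H$, we have $\ln(2A/\xi)\le6H\ln(zn)$, and hence $m\le200AH^4\ln(zn)/\Delta^2$. Thus \eqref{eq:eta} implies $\eta\le m^{-1/2}$. Fix $h$, and condition on rules $\hat\pi_{h+1},\dots,\hat\pi_H$ that are $\eta$-greedy. We show that $\hat\pi_h$ is $\eta$-greedy with probability at least $1-\delta/H$. A union bound over $h$ and \eqref{eq:greedy} then prove the theorem.

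\paragraph{One answer.}
Let $x\in\cD_h$. By \eqref{eq:jensen}, $\Lambda_h(x;z_1)\le\Lambda^\theta$ and $\Lambda_h(x;z_2)\le\Lambda^{1-\theta}$. Let $\bar Y$ be the answer to the request $x$, and let $\rho(x)=\E\bar Y-Q_h^*(x)$ be its bias. We have $\Lambda n\le2^{L/2}\le\sqrt2\Lambda n$, $\tau\le\sqrt2$ and $m\ge64H^2$. So \eqref{eq:moment} gives
\[
\operatorname{Var}\bar Y\le\frac{4H^2\tau^L\Lambda^\theta}{J}\le\frac12,\qquad \rho(x)^2\le\frac{4H^2\tau^L\Lambda}{2^Lm}\le\frac1{16n}.
\]
By \eqref{eq:cost}, the expected cost of the answer is at most
\[
J\cdot3H\tau^L\Lambda^{1-\theta}\le27H^3\Lambda\,\tau^{2L}\le27\sqrt2\,H^3\Lambda(\Lambda n)^\beta\le F .
\]

\paragraph{One run.}
Consider a run of $\Solve_h$ that is allowed to finish. Its expected cost is at most $Fn_h$. By Markov's inequality, the algorithm would abandon it with probability at most $1/2$.

For the analysis, define an oracle that answers the $t$-th request $x$ with $\bar Y-2n\rho(x)I_t$. Here the $I_t$ are independent Bernoulli variables of mean $1/(2n)$, independent of everything else. This answer has mean exactly $Q_h^*(x)$ and variance at most $\frac12+2n\rho(x)^2\le1$. Extended by exact answers outside $\cD_h$, it is an evaluation oracle for $Q_h^*$. The solver therefore fails on it with probability at most $\delta/(8H)$.

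The event $I_1=\dots=I_{n_h}=0$ has probability at least $1/2$. Conditionally on this event, the interaction has the same law as the real run. So the real run returns a rule that is not $\eta$-greedy with probability at most $\delta/(4H)$.

\paragraph{Restarts.}
The $i$-th run is started with probability at most $2^{1-i}$, and it uses fresh randomness. Hence a bad rule is accepted with probability at most $\sum_{i\ge1}2^{1-i}\delta/(4H)=\delta/(2H)$. All runs are abandoned with probability at most $\delta/(2H)$. The sum of these two probabilities is at most $\delta/H$. \qed

\subsection{Proof of Corollary~\ref{cor:cases}}\label{app:cases}

Part~(a) is immediate from \eqref{eq:Lambda}.

In part~(b), $\E_{s\sim\PP_{h-1}(\cdot|x)}z^{\chi_h(s)}\le1+1/H$ for every $x$. So \eqref{eq:dp} gives $\Lambda_h(x;z)\le(1+1/H)^{H-h}\le e$. For $\beta=1/\ln(en)$ we have $(en)^{1+\beta}=e^2n$, and $80e^2\le600$.

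For part~(c), let $y=z^{1/\beta}$ and $\omega_h(s,a)=y^{\chi_h(s)}\mathbf 1\{a\in\cA_h^\Delta(s)\}$. Then
\[
\lambda_h(s;y)\le\sum_a\omega_h(s,a)\,\Lambda_h((s,a);y),\qquad \E\sum_a\omega_h(s,a)\le1+yA\,\E\chi_h(s)\le1+\frac1H .
\]
The weights $\omega_h$ depend only on $Q_h^*$, while $\Lambda_h(\cdot\,;y)$ depends only on $Q_{h+1}^*,\dots,Q_H^*$. The two are therefore independent, and induction in \eqref{eq:dp} gives $\E\Lambda_h(x;y)\le e$ for every fixed $h$ and $x$. By Markov's inequality and a union bound, $\Lambda_h(x;y)\le en/\delta$ holds at all design points with probability at least $1-\delta$. By \eqref{eq:jensen}, $\Lambda_h(x;z)\le(en/\delta)^\beta$ on this event. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The construction is a chain of secrets. Each secret is spelled out by the optimal values of some trees, and attaining these values requires the next secret.

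\paragraph{Construction.}
Split $[H]$ into $b+1$ consecutive blocks of $K$ steps. There are three kinds of states.
\begin{itemize}
\item A \emph{sink} has one action and is absorbing.
\item A \emph{tree state} $(i,j,w)$ has $A$ actions. Here $i\in[b+1]$, $j\in[b]$, and $w$ is a word over $[A]$ of length less than $K$. The state is \emph{active} at step $(i-1)K+1+|w|$. At that step, action $a$ leads to $(i,j,wa)$ if $|wa|<K$, and otherwise \emph{completes} the word $wa$ and leads to the sink. At any other step, all actions lead to the sink.
\item A \emph{waiting state} $o_{i,j}$, with $2\le i\le b+1$ and $j\in[b]$, has one action. It leads to $(i,j,\emptyset)$ at step $(i-1)K$, and to itself at all other steps.
\end{itemize}
A member of the family is indexed by words $v_1,\dots,v_b\in[A]^K$. A further word $v_{b+1}$ is the same in all members. Fix an injective code from $[A]^K$ to $\{0,1\}^b$. Let $c_{1,j}=1$, and for $i\ge2$ let $c_{i,j}$ be bit $j$ of the code of $v_{i-1}$. Put $t_i=4\epsilon\,2^{1-i}\le1/4$. Completing the word $v$ in tree $(i,j)$ yields a Bernoulli reward with mean
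\[
\tfrac12+t_i\,c_{i,j}\,\mathbf 1\{v=v_i\}.
\]
All other rewards are zero.

\paragraph{Property (i).}
A trajectory visits at most $K$ tree states, and all other states have a single action.

\paragraph{Property (ii).}
Let $h$ lie in block $i$. At this step, only active states of the trees $(i,j)$ can have actions of different values, and these values differ by at most $t_i$. Playing letter number $h-(i-1)K$ of $v_i$ at every tree state is optimal. So no evaluation is needed if $\eta\ge t_i$ or $i=b+1$.

Otherwise, $t_{i+1}>\eta/2$, and the value of $Q_h^*$ at $o_{i+1,j}$ is $\frac12+t_{i+1}c_{i+1,j}$. A median of means with $O(\eta^{-2}\ln(2b/\delta))$ evaluations determines $c_{i+1,j}$ with probability at least $1-\delta/b$. The $b$ bits determine $v_i$, and hence an optimal rule.

\paragraph{Property (iii).}
Take $(1,1,\emptyset)$ as the initial state. Since $t_1=4\epsilon$, an $\epsilon$-optimal policy, even a randomized one, completes the word $v_1$ with probability at least $3/4$. A given policy can do this for at most one word.

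Draw $v_1,\dots,v_b$ independently and uniformly, and run an algorithm that makes at most $T$ queries. Let $P$ be the joint law of the secrets, the interaction and the output. Let $P_0$ be the same law when every completed word yields a Bernoulli reward of mean $1/2$. Under $P_0$, the interaction and the output are independent of the secrets. So the event that the output completes $v_1$ with probability at least $3/4$ has $P_0$-probability at most $A^{-K}\le1/2$. By assumption, its $P$-probability is at least $3/4$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P)\ge1/8$.

For $0\le t\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+t))=-\frac12\ln(1-4t^2)\le4t^2$. Under $P_0$, a query that completes a word in block $i\le b$ hits $v_i$ with probability $A^{-K}$. It thus contributes at most $4t_1^2A^{-K}$ to the divergence. A query in block $b+1$ contributes at most $4t_{b+1}^2=4t_1^24^{-b}\le4t_1^2A^{-K}$. All other queries contribute nothing. The chain rule gives
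\[
\tfrac18\le\mathrm{KL}(P_0\|P)\le64\,T\epsilon^2A^{-K},
\]
and so $T\ge A^K/(512\epsilon^2)$. \qed

\subsection{One-step solvers}\label{app:solvers}

\subsubsection{Proof of Lemma~\ref{lem:kernel}}

Let $\psi(x)=Bk(x,\cdot)$, so that $f(x)=\langle\psi(x),\vartheta\rangle$ with $\|\vartheta\|_\cH\le1$. Let $\Sigma_t=I+\sum_{i\le t}\psi(x_i)\otimes\psi(x_i)$. Choose $x_{t+1}$ to maximize $\|\psi(x)\|_{\Sigma_t^{-1}}$, and call the maximum $u_t$. This design does not depend on the observations. The sequence $u_t$ is nonincreasing, so with $\Gamma=\Gamma_k(T,B^{-2})$,
\[
T\ln(1+u_T^2)\le\sum_{t<T}\ln(1+u_t^2)=\ln\det\Sigma_T\le2\Gamma .
\]
Since $2\Gamma\le T$, this gives $u_T^2\le4\Gamma/T\le u^2$, where $u=\eta/12$.

Evaluate $f$ once at each $x_t$, with noise $\varepsilon_t$. The error of the ridge estimate at $x$ is
\[
\langle\psi(x),\zeta\rangle-\langle\psi(x),\Sigma_T^{-1}\vartheta\rangle,\qquad\text{where }\zeta=\Sigma_T^{-1}\sum_t\varepsilon_t\psi(x_t).
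\]
The second term is at most $u$ in absolute value. The vector $\zeta$ has mean zero and covariance at most $\Sigma_T^{-1}-\Sigma_T^{-2}$. This operator has rank at most $T$ and eigenvalues at most $1/4$. Hence $\E\langle\psi(x),\zeta\rangle^2\le u^2$ for every $x$, and $\E\|\zeta\|^2\le T/4$.

Cover $\cX$ by $\cN$ balls of radius $u/\sqrt T$ in the distance $\|\psi(x)-\psi(x')\|$. Fix a ball with center $x'$. With probability at least $1-\frac19-\frac1{16}\ge\frac34$, both $|\langle\psi(x'),\zeta\rangle|\le3u$ and $\|\zeta\|\le2\sqrt T$ hold. In that case the error is at most $6u=\eta/2$ on the whole ball.

Repeat the experiment $\lceil8\ln(\cN/\delta)\rceil$ times. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every ball has a strict majority of accurate repetitions. The pointwise median of the estimates is then within $\eta/2$ of $f$ everywhere, and its greedy rule is the required output. \qed

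\subsubsection{Proof of Lemma~\ref{lem:switch}}

Fix $y$ and $u\in(0,1)$. Bisect the range $[0,1]$ of $t$ for $\lceil\log_2(1/u)\rceil$ rounds. In each round, estimate the difference \eqref{eq:switch} at the midpoint to within $u/(2W)$ by a median of means. Keep the lower half if the estimate is positive, and the upper half otherwise. If all estimates are accurate, the sign is correct whenever the midpoint is at distance at least $u$ from $\gamma_h(y)$. Thus $\gamma_h(y)$ stays within $u$ of the current interval, and the final midpoint is within $2u$ of $\gamma_h(y)$. This takes $\tilde O(W^2/u^2)$ evaluations. A union bound over all estimates below costs only a logarithmic factor.

If $\gamma_h$ is affine, run the procedure at $y=0,e_1,\dots,e_{d-1}$ and interpolate. The error on $[0,1]^{d-1}$ is at most $4du$, and we take $u=\eta/(4dW)$.

If $\gamma_h$ is H\"older of order $\nu$, partition $[0,1]^{d-1}$ into $O(u^{-(d-1)/\nu})$ cubes of side at most $u^{1/\nu}$. In each cube, run the procedure on an equispaced tensor grid with $\lceil\nu\rceil+1$ points per axis, and interpolate by a tensor polynomial. The interpolation reproduces the Taylor polynomial of $\gamma_h$, and its operator norm in the supremum norm depends only on $d$ and $\nu$. So the error is $O(u)$, and we take $u$ to be a small constant multiple of $\eta/W$.

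In both cases we obtain $\hat\gamma$ with $\|\hat\gamma-\gamma_h\|_\infty\le\eta/W$ within the stated budget. The rule that plays action $2$ exactly when $t\ge\hat\gamma(y)$ can err only if $|t-\gamma_h(y)|\le\eta/W$. By \eqref{eq:switch}, it then loses at most $\eta$. \qed

\end{document}
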